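# A Time–Memory Lower Bound for Reduced-Complexity Filtering of Nearly Completely Decomposable Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how much computation weak coupling can save in filtering an $n$-state hidden Markov model (HMM). We construct nearly completely decomposable models, with positive transition and output probabilities, on which every filter with too little time and memory has an aggregate error bounded away from zero, uniformly in the coupling parameter $\epsilon$. For finite outputs with $M$ symbols, where $M$ ranges from about $n^6$ to exponential in $n$, a filter that stores $S$ bits and reads $T$ transition probabilities per step needs $(T+n)(S+\log M)=\Omega(n^2\log M)$ to reach mean error below $n^{-4}/32$. For outputs with order $n$ real coordinates, an arithmetic filter with $S$ registers, $T$ operations per step and unlimited precomputation needs $(T+n)(S+n)=\Omega(n^3)$ for its error to tend to zero with $\epsilon$. Both bounds are unconditional. A batched $O(\epsilon)$ filter shows that the first is optimal up to a constant factor. It shows that the second has the optimal exponent when $S\le n^{3/2}$ and the blocks have at most $\sqrt n$ states.

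**Index Terms**—Computational complexity, hidden Markov models, lower bounds, nearly completely decomposable, state estimation, time–memory trade-off.

## I. INTRODUCTION

Large Markov chains often split into groups of states, called superstates, between which transitions are rare. The transition matrix is then $I+A+\epsilon B$, where $I+A$ is block diagonal and $\epsilon$ is small. For stationary distributions, this structure leads to the classical aggregation methods [1]. One would like similar savings when the chain is hidden, since the optimal filter takes order $n^2$ operations per observation.

Dey [2] obtained such savings when the output probabilities depend only on the superstate. Dey and Mareels [3] treated any finite output matrix with positive entries. Under irreducibility, together with boundedness and stability assumptions on a decoupling transformation, they obtained $O(\epsilon)$ approximations at reduced cost. They left the analysis of continuous-valued outputs unfinished. Limit theorems for two-time-scale hybrid filters appear in [4], and low-rank bounds on the filter in [5]. These works do not say how small the cost can be made.

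Lower bounds are known for neighboring problems. Those for Viterbi decoding in [6] rest on hardness hypotheses, whereas those for online matrix–vector products in [7], [8] are unconditional. The closest is due to Chakraborty, Kamma and Larsen [8]. If $r$ auxiliary bits are kept, with $n\le r\le n^2/4$, then evaluating a given bilinear form over $\mathbb F_2$ requires $\Omega(n^3/(r\log n))$ probes of its matrix.

That bound does not transfer directly, because it requires each query to be answered exactly and at once. An approximate filter for a weakly coupled chain can postpone its work on $B$ for many steps. It can also combine the work for different observations, and spend extra effort only when it suspects a transition. Our bounds allow all of this. The contributions are:

1. a family of models, with $B$ independent of $\epsilon$ and block sizes from $2$ to $n/4$, in which one aggregate estimate has a closed form;
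2. a time–memory lower bound for finite outputs with large alphabets, in which computation is free but tables derived from $B$ count as memory (Theorem 1);
3. a time–memory lower bound for real vector outputs, in which precomputation is free but arithmetic is counted (Theorem 2);
4. an $O(\epsilon)$ filter for models with positive coupling that attains these bounds in the ranges given in Section V (Theorem 3).

In particular, for real vector outputs, an arithmetic recursion that carries $O(n)$ numbers needs $\Omega(n^2)$ operations per step on these models if its error is to vanish with $\epsilon$. The optimal filter has the same order of cost.

Our models satisfy the irreducibility and positivity assumptions of [3]. We do not claim that they satisfy its Assumptions 4.1–4.3, so the results limit extensions of [3] and do not contradict its theorem.

Several tools are borrowed. Cutting a computation into windows follows Borodin and Cook [9], and hiding a random set of matrix entries is a form of cell sampling [10]. Counting real registers through the rank of differentials goes back to Abelson [11]. Counting the constants of a program is the method of Motzkin and Belaga (see [12, Ch. 5]).

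Section II gives the signal model. Section III defines the cost of a filter and computes the optimal estimate. Section IV proves the lower bounds, Section V gives the matching filter, and Section VI concludes.

## II. SIGNAL MODEL

Let $X_k$ be a Markov chain on $n$ states with transition matrix

$$P=I+A+\epsilon B=(1-\epsilon)Q+\epsilon R. \tag{1}$$

Here $Q=I+A$ is stochastic and block diagonal, with blocks of size at most $s$. The matrix $R=Q+B$ is stochastic and does not depend on $\epsilon$. At each time, independently with probability $\epsilon$, the chain moves according to $R$. We call such a step a *jump*. Otherwise it moves according to $Q$.

Given the chain, the observations $Y_1,Y_2,\dots$ are independent, and $Y_k$ has density $c_{X_k}(\cdot)$ with respect to a reference measure.

*Assumption 2.1:* The blocks of $Q$ are irreducible, all entries of $R$ are at least some $\rho>0$, and the densities are positive. The chain starts in its stationary distribution $\pi$.

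The lower bounds use the following family. Let $m\ge2$ and $n=16m$. The states are the quadruples

$$(\ell,\theta,i,x),\qquad \ell,\theta,x\in\{\pm1\},\quad i\in\{1,\dots,2m\}.$$

Let $s$ be any even divisor of $4m$, and partition $\{1,\dots,2m\}$ into cells of size $s/2$. A superstate is obtained by fixing $\ell$, $\theta$ and the cell of $i$. Each block of $Q$ has all entries equal to $1/s$.

Given $G\in[-1,1]^{m\times m}$, put $\Gamma_{i,m+j}=G_{ij}/2$ for $i,j\le m$. All other entries of the $2m\times2m$ matrix $\Gamma$ are zero. Define

$$R_{(\ell,\theta,i,x),(\ell',\theta',j,x')}=\frac{1+\theta'xx'\Gamma_{ij}}{n}. \tag{2}$$

The observation is $Y_k=(Z_k,U_k)$, where $Z_k\in\{\pm1\}$ and $U_k=(a_k,b_k)$ consists of two row vectors from a set $\mathcal A=-\mathcal A\subseteq[-1,1]^m$. With respect to the uniform law on $\{\pm1\}\times\mathcal A^2$, the densities are

$$c_{(\ell,\theta,i,x)}(z,u)=\Big(1+\frac{\ell z}{m}\Big)\Big(1+\frac{x\,u(i)}{2}\Big). \tag{3}$$

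We consider two cases.

- *Finite outputs:* $\mathcal A\subset\{\pm1\}^m$ has $2^d$ elements and is chosen in Lemma 4.2. There are $M=2^{2d+1}$ output symbols.
- *Real outputs:* $\mathcal A=[-1,1]^m$.

Both $Q$ and $R$ are doubly stochastic, so $\pi$ is uniform. Assumption 2.1 holds with $\rho=1/(2n)$.

*Remark 1:* The observations bear on $\theta$ only through the jump at which it was drawn, and $\theta$ then persists for about $1/\epsilon$ steps. The sequence $Z_k$ locates that jump to an accuracy independent of $\epsilon$. However, it does so too slowly to tell the filter, at the time, which observations matter.

## III. STATE ESTIMATION AND ITS COST

Write $C(y)=\operatorname{diag}(c_\sigma(y))$, where $\sigma$ runs over the states. The full-order filtered estimate is the probability row vector given by

$$\alpha_0=\pi,\qquad \alpha_k\propto\alpha_{k-1}PC(Y_k).$$

Summing it over superstates gives the aggregate estimate $\zeta_k$. If a filter returns $\hat\zeta_k$ at cost $T_k$ in step $k$, its *mean error* and *average cost* are

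$$\mathcal E=\limsup_{K\to\infty}\frac1K\sum_{k\le K}E\|\hat\zeta_k-\zeta_k\|_1,\qquad T=\limsup_{K\to\infty}\frac1K\sum_{k\le K}E\,T_k. \tag{4}$$

The aggregate error never exceeds the full-order error.

We use two types of filter. Both know the time and $\epsilon$, may consult an unlimited random seed, and have unlimited scratch space within a step.

A *probe filter*, for finite outputs, keeps $S$ bits between steps. It knows $Q$ and the densities. Its initial memory may be any function of $B$, and it may read entries of $B$ adaptively. Its cost is the number of entries read.

An *arithmetic filter* keeps $S$ real numbers between steps. It applies $+,-,\times,\div$ and tests for positivity to these numbers, the coordinates of $Y_k$, and real constants. Each instruction, including its constants, may depend arbitrarily on the model, the time, the seed and the outcomes of all earlier tests. Its cost is the number of operations and tests.

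We now compute one estimate for the family (2), (3). Write $X_k=(\ell_k,\theta_k,i_k,x_k)$ and let

$$\mu_k=E[\theta_k\mid Y_1,\dots,Y_k].$$

This is a signed sum of the entries of $\zeta_k$. The same signed sum $\hat\mu_k$ of the entries of $\hat\zeta_k$ satisfies $|\hat\mu_k-\mu_k|\le\|\hat\zeta_k-\zeta_k\|_1$.

Let $\tau_k$ be the last jump time in $[1,k]$, with $\tau_k=0$ if there is none. Put

$$w_{\tau,k}=\Pr(\tau_k=\tau\mid Z_1,\dots,Z_k).$$

*Lemma 3.1:* The vectors $a_t,b_t$ are independent and uniform on $\mathcal A$, and they are independent of the jump times and of $(Z_t)$. The joint law of all these variables does not depend on $G$. Moreover,

$$\mu_k=\frac1{32m^2}\sum_{\tau=2}^k w_{\tau,k}\;a_{\tau-1}G\,b_\tau^{\top}. \tag{5}$$

*Proof:* At a jump, the new $(\ell,i,x)$ is uniform, as one sees by summing (2) over $\theta'$. At any other step, $\ell$ is kept, $i$ is redrawn within its cell, and $x$ is redrawn uniformly. Hence the $x_t$ are independent uniform signs, independent of the jump times and of the paths of $\ell$ and $i$.

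Condition on the jump times and on these two paths. Averaging (3) over $x_t$ shows that the $U_t$ are independent, uniform, and independent of $(Z_t)$. This proves the first two assertions.

Given the observations as well, the $x_t$ remain independent. Their means are $U_t(i_t)/2$ for $t\ge1$ and $0$ for $t=0$. The densities do not involve $\theta$. By (2), the conditional mean of $\theta_k$ is therefore

$$\tfrac14\,U_{\tau-1}(i_{\tau-1})\,\Gamma_{i_{\tau-1}i_\tau}\,U_\tau(i_\tau)$$

if $\tau_k=\tau\ge2$, and zero otherwise. Given the jump times and the observations, $(i_{\tau-1},i_\tau)$ is uniform on its $4m^2$ values. Averaging over this pair and then over $\tau_k$ gives (5). ∎

The next lemma shows that the weights in (5) do not all shrink with $\epsilon$.

*Lemma 3.2:* Let $\epsilon\le1/n$ and $k>1/\epsilon$.

(a) If $1\le\tau,\tau'\le k$ and $|\tau-\tau'|\le m$, then $w_{\tau,k}\le12\,w_{\tau',k}$.

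(b) With probability at least $1/16$, we have $1\le\tau_k\le k-m$ and $w_{\tau_k,k}\ge1/(2400m^2)$.

*Proof:* Put $\beta=1/m$. Up to a factor independent of $\tau$, the weight $w_{\tau,k}$ equals

$$(1-\epsilon)^{k-\tau}f(Z_1,\dots,Z_{\tau-1})\sum_{\ell=\pm1}\prod_{t=\tau}^k(1+\beta\ell Z_t),$$

where $f$ is the density of the earlier $Z_t$. Increasing $\tau$ by one multiplies $f$ by a number in $[1-\beta,1+\beta]$ and divides the sum by another such number. Since

$$\Big(\frac{1+\beta}{1-\beta}\Big)^m\le9 \tag{6}$$

and $(1-\epsilon)^{-m}\le16/15$, part (a) follows.

For (b), let $h=\lfloor1/\epsilon\rfloor\ge16m$. Consider the event that there is exactly one jump in $(k-h,k]$, that it occurs by time $k-m$, and that it changes $\ell$ from $+1$ to $-1$. Its probability is

$$\tfrac14(h-m)\epsilon(1-\epsilon)^{h-1}\ge\frac{(15/16)^2}{4e}>0.08.$$

Let $\hat\tau$ maximize $\sum_{k-h<t<\tau}Z_t$ over $\tau\in(k-h,k]$. Given the event and $\tau_k$, each of the finite sequences $Z_{\tau_k-1},Z_{\tau_k-2},\dots,Z_{k-h+1}$ and $-Z_{\tau_k},\dots,-Z_k$ consists of independent signs with mean $\beta$.

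If $|\hat\tau-\tau_k|\ge12m^2$, one of these sequences has a partial sum $D_j\le0$ with $j\ge12m^2$. By Hoeffding's lemma, $\exp(-\beta D_j+j\beta^2/2)$ is a supermartingale. The maximal inequality bounds the conditional probability of this outcome by $2e^{-6}<0.005$.

Finally, $\hat\tau$ is a function of $Z_1,\dots,Z_k$. By the definition of the weights,

$$\Pr\Big(|\hat\tau-\tau_k|<12m^2,\ w_{\tau_k,k}<\frac1{2400m^2}\Big)\le\frac{24m^2}{2400m^2}=0.01.$$

Since $0.08-0.005-0.01>1/16$, part (b) follows. ∎

## IV. LOWER BOUNDS FOR APPROXIMATE FILTERS

In the finite-output case, $G$ is uniform on $\{\pm1\}^{m\times m}$, and all expectations, including those in (4), are also taken over $G$. In the real-output case, $G$ is fixed.

We reduce filtering to the following *window problem*. Let $a,b$ be $L\times m$ matrices with independent uniform rows $a_l,b_l\in\mathcal A$. For fixed weights $v\in[1,12]^L$, put

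$$F=\sum_{l=1}^Lv_l\,a_lG\,b_l^{\top}. \tag{7}$$

A *window procedure*, of probe or arithmetic type, is deterministic and has memory size $S$. Its initial memory may depend on $G$ but not on $(a,b)$. It receives all of $(a,b)$, computes, and leaves a final memory. A run is *cheap* if it costs at most $q$.

A *decoder* $g$ is any measurable function of $a$, $G$ and the final memory. In the arithmetic case it also sees the outcomes of the tests. We call $(L,q,S)$ *$\gamma$-hard* if

$$E|F-g|\ge\gamma$$

for every $v$, every procedure that is cheap with probability at least $1/2$, and every decoder. The decoder has free access to $G$, which accounts for any work that a filter postpones.

*Lemma 4.1:* Suppose that $(L,q,S)$ is $\gamma$-hard, with $L+1\le m$ and $q\ge1$, and that $\epsilon\le1/n$. Then every filter of the same type with memory $S$ and $(L+1)T\le q/576$ has

$$\mathcal E\ge\frac{\gamma}{512\,n^4}.$$

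*Proof:* Cut the times $1,2,\dots$ into consecutive windows of $L+1$ steps. Let $W(\tau)$ be the window containing $\tau$, and let $T_W$ be the cost spent in $W$.

We first show that a filter cannot concentrate its effort on $W(\tau_k)$. Conditioning on $\tau_k=\tau\ge1$ changes neither the law of the observations before $W(\tau)$ nor that of $(U_t)$. With or without this conditioning, each value of $Z_t$ has probability between $(1-1/m)/2$ and $(1+1/m)/2$ given the past. By (6),

$$E[T_{W(\tau)}\mid\tau_k=\tau]\le9\,E\,T_{W(\tau)}.$$

Since $\Pr(\tau_k=\tau)=\epsilon(1-\epsilon)^{k-\tau}$, Markov's inequality gives

$$\sum_{k\le K}\Pr(\tau_k\ge1,\ T_{W(\tau_k)}>q)\le\frac9q\sum_{\tau\le K}E\,T_{W(\tau)}\le\frac{9(L+1)}q\sum_{t\le K+L}E\,T_t. \tag{8}$$

After division by $K$, the limit superior is at most $1/64$.

When $\tau_k\ge1$, write $W(\tau_k)=\{t_0,\dots,t_0+L\}$. Its *free data* are $a_{t_0},\dots,a_{t_0+L-1}$ and $b_{t_0+1},\dots,b_{t_0+L}$. Let $\mathcal F_k$ be generated by the jump times, all the $Z_t$, the seed, and all the other $a_t,b_t$.

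By Lemma 3.1, conditioning on $\mathcal F_k$ leaves the free data and $G$ distributed as in the window problem. Within $W(\tau_k)$, the filter is then a window procedure.

Call $k$ *good* if the event in Lemma 3.2(b) holds and this procedure is cheap with conditional probability at least $1/2$. Goodness is $\mathcal F_k$-measurable. By (8) and Markov's inequality, the probability of being good has lower long-run average at least $1/16-2/64=1/32$.

Let $k$ be good, and let $w$ be the least weight $w_{\tau,k}$ with $\tau\in W(\tau_k)$. By Lemma 3.2,

$$w\ge\frac1{28800m^2},\qquad v_l=\frac{w_{t_0+l,k}}w\in[1,12].$$

By (5), $\mu_k$ equals $wF/(32m^2)$ plus a term determined by $\mathcal F_k$ and $G$. The window ends before $k$, so $\hat\mu_k$ depends on the free data only through what the filter retains from the window. Hence $\hat\mu_k-\mu_k=w(g-F)/(32m^2)$ for some decoder $g$. Therefore

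$$\mathcal E\ge\frac1{32}\cdot\frac{\gamma}{28800m^2\cdot32m^2}\ge\frac{\gamma}{512\,n^4}.\qquad ∎$$

### A. Finite Outputs

Call an $L\times m$ matrix $a$ *spread* if, for every Euclidean unit row vector $\xi\in\mathbb R^L$, at least $m/16$ entries of $\xi a$ have modulus in $[1/2,4]$.

*Lemma 4.2:* There are absolute constants $0<\kappa\le2^{-19}$ and $m_0\ge2^{16}$ with the following property. For $m\ge m_0$ and every integer $d$ with

$$3\log_2m\le d\le m/20, \tag{9}$$

there is a set $\mathcal A=-\mathcal A\subset\{\pm1\}^m$ of $2^d$ words such that:

(a) distinct words differ in at least $m/4$ positions;

(b) for each $L\le\kappa m$, a matrix with $L$ independent uniform rows from $\mathcal A$ is spread with probability at least $7/8$.

*Proof:* Draw $2^{d-1}$ independent uniform words and add their negatives. Two drawn words have inner product of modulus above $m/2$ with probability at most $2e^{-m/8}$. There are at most $2^{m/10}$ pairs. So, with probability $1-o(1)$, all $2^d$ words are distinct and satisfy (a).

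Deleting rows preserves spreadness, so for (b) take $L=\lfloor\kappa m\rfloor$. The rows come from distinct drawn words except with probability at most $L^22^{-d}\le1/m$. When they do, and we average over the draw, the columns of $a$ are independent uniform sign vectors.

For such a vector $y$ and a fixed $\xi$, the variable $\langle\xi,y\rangle$ has second moment $1$ and fourth moment at most $3$. The Paley–Zygmund and Chebyshev inequalities give

$$\Pr\big(\tfrac12\le|\langle\xi,y\rangle|\le4\big)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18.$$

Each of these events is a fixed Boolean combination of four half-spaces in $\mathbb R^L$. As $\xi$ varies, they therefore cut out at most $\Pi=(2em/(L+1))^{4(L+1)}$ subsets of any $2m$ points.

By the Vapnik–Chervonenkis inequality [13], the probability that some empirical frequency among the $m$ columns deviates by more than $1/16$ is at most $4\Pi e^{-m/2048}$. This is $o(1)$ if $\kappa$ is small enough. By Markov's inequality, (b) holds for all but an $o(1)$ fraction of draws. ∎

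*Lemma 4.3:* Let $\mathcal A$ be as in Lemma 4.2. If

$$1\le L\le\kappa m,\qquad q\le\kappa m^2/256,\qquad S\le Ld/64,$$

then $(L,q,S)$ is $24$-hard for probe procedures.

*Proof:* An entry of $B$ involves at most one entry of $G$, so we may assume that the procedure probes $G$. Append dummy probes so that every cheap run reads exactly $q$ distinct entries. Put

$$\lambda=\frac1{96\sqrt L},\qquad p=\frac{4Ld}{\kappa m^2}\le\frac15.$$

Fix a spread matrix $a$. We bound

$$\Xi=E_{b,G}\big[\mathbf 1_{\rm cheap}\,e^{\mathrm i\lambda(F-g)}\big].$$

*Step 1: Hide some entries.* Let $\Sigma$ contain each position of $G$ independently with probability $p$. Every cheap run avoids $\Sigma$ with the same probability, so

$$(1-p)^q\,\Xi=E\big[\mathbf 1_{\text{cheap, avoids }\Sigma}\;e^{\mathrm i\lambda(F-g)}\big]. \tag{10}$$

Write $F=\sum_{i,j}G_{ij}H_{ij}(b)$, where $H_{ij}(b)=\sum_lv_la_{li}b_{lj}$. Fix $\Sigma$ and the entries of $G$ outside it. Split (10) according to the initial and final memories $z_0,z$.

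Whether the run started from $z_0$ is cheap, avoids $\Sigma$ and ends in $z$ depends only on $b$. Whether the initial memory is $z_0$ depends only on $G_\Sigma$, as does $g(a,G,z)$. Each of the $2^{2S}$ terms thus has the form

$$E\Big[\varphi(b)\,\psi(G_\Sigma)\exp\Big(\mathrm i\lambda\sum_{(i,j)\in\Sigma}G_{ij}H_{ij}(b)\Big)\Big],\qquad|\varphi|,|\psi|\le1.$$

Let $b'$ be an independent copy of $b$, and put $\Delta=H(b)-H(b')$. By Cauchy–Schwarz in $G_\Sigma$, the squared modulus of the term is at most $E_{b,b'}\prod_{(i,j)\in\Sigma}|\cos\lambda\Delta_{ij}|$. By a second application, its modulus to the fourth power is at most

$$\Lambda_\Sigma=E_{b,b'}\prod_{(i,j)\in\Sigma}\cos^2\lambda\Delta_{ij}.$$

Jensen's inequality now gives

$$|\Xi|\le(1-p)^{-q}\,2^{2S}\,(E_\Sigma\Lambda_\Sigma)^{1/4}. \tag{11}$$

*Step 2: Estimate the product.* Suppose that $b$ and $b'$ differ in $h_j\ge1$ places in column $j$. The vector $(v_l(b_{lj}-b'_{lj}))_l$ then has norm between $2\sqrt{h_j}$ and $24\sqrt L$. Since $a$ is spread, at least $m/16$ indices $i$ satisfy

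$$\lambda\sqrt{h_j}\le|\lambda\Delta_{ij}|\le1.$$

As $\sin^2t\ge t^2/2$ on $[0,1]$, we get $\sum_i\sin^2\lambda\Delta_{ij}\ge m\lambda^2h_j/32\ge\kappa mh_j/L$. Summing over $j$ and using Lemma 4.2(a) yields

$$p\sum_{i,j}\sin^2\lambda\Delta_{ij}\ge d\cdot\#\{l:b_l\ne b'_l\}.$$

It follows that

$$E_\Sigma\Lambda_\Sigma=E_{b,b'}\prod_{i,j}(1-p\sin^2\lambda\Delta_{ij})\le(2^{-d}+e^{-d})^L\le2^{-Ld/2}.$$

*Step 3: Conclude.* We have $(1-p)^{-q}\le4^{pq}\le2^{Ld/32}$ and $2^{2S}\le2^{Ld/32}$. Since $d\ge48$, (11) gives $|\Xi|\le2^{-Ld/16}\le1/8$.

Now average over $a$ and use $|t|\ge1-\cos t$:

$$\lambda E|F-g|\ge E\big[\mathbf 1_{\text{cheap, }a\text{ spread}}\,(1-\cos\lambda(F-g))\big]\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.$$

Hence $E|F-g|\ge24\sqrt L\ge24$. ∎

These lemmas combine into the first main result.

**Theorem 1:** There are absolute constants $c_0>0$ and $m_1$ such that the following holds. Let $m\ge m_1$, let $d$ satisfy (9), and take the finite-output family with $\mathcal A$ from Lemma 4.2 and any admissible block size $s$. For every $0<\epsilon\le1/n$, every probe filter with

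$$(T+n)(S+d)\le c_0\,n^2d \tag{12}$$

has $\mathcal E\ge1/(32n^4)$, where cost and error are averaged over $G\in\{\pm1\}^{m\times m}$. In particular, if the filter meets (12) for every such $G$, its mean error is at least $1/(32n^4)$ for some $G$.

*Proof:* Take $L=\lfloor64S/d\rfloor+1$ and $q=\lfloor\kappa m^2/256\rfloor$. Then $S\le Ld/64$ and $L+1\le64(S+d)/d$. By (12),

$$(L+1)(T+n)\le64c_0n^2.$$

For small $c_0$ and large $m_1$, this implies $L+1\le\kappa m$ and $(L+1)T\le q/576$. Lemmas 4.3 and 4.1 give $\mathcal E\ge24/(512n^4)$. ∎

### B. Real Outputs

An arithmetic filter may have all of $G$ built into its constants, so a different argument is needed. We use these standard facts [14, Ch. 2 and 9]. Projections and closures of semialgebraic sets are semialgebraic. Closures and semialgebraic images do not increase dimension. A semialgebraic family of sets of dimension at most $r$, over a base of dimension at most $r'$, has a union of dimension at most $r+r'$.

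*Lemma 4.4:* Let $\mathcal A=[-1,1]^m$, and suppose that

$$1\le L\le m,\qquad q\le m^2/256,\qquad S\le Lm/64.$$

For Lebesgue-almost every $G$, there is $\gamma>0$ such that $(L,q,S)$ is $\gamma$-hard for arithmetic procedures.

*Proof:* Write $d_b$ for the differential in the entries of $b$, with $a$ held fixed. Then $d_bF$ has coefficient matrix $\operatorname{diag}(v)\,aG$.

*Step 1: Define the exceptional set.* A cheap run executes a straight-line program with at most $q$ operations and $2q$ constants. If the constants are regarded as parameters, there are only finitely many such programs. Each input or intermediate result is a formal quotient $\Psi=p/h$ of polynomials in $(a,b)$ and the parameters.

For any choice of $r\le S$ such quotients, consider

$$\omega=\bigwedge_{t=1}^r(h_t\,d_bp_t-p_t\,d_bh_t), \tag{13}$$

with $\omega=1$ if $r=0$. This is an $r$-form whose coefficients are polynomials in $(a,b)$ of bounded degree. It lies in a finite-dimensional space and depends polynomially on the parameters.

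Normalize the nonzero forms (13) to unit Euclidean norm, and let $\Omega$ be the closure of the set of all normalized forms. Then $\Omega$ is compact and semialgebraic, does not contain zero, and has dimension at most $2q$. Define

$$\mathcal N=\{G:\ d_bF\wedge\omega\equiv0\text{ for some }\omega\in\Omega,\ v\in[1,12]^L\}.$$

*Step 2: The exceptional set is null.* Fix $\omega$ and $v$. The matrices $G$ with $d_bF\wedge\omega\equiv0$ form a linear space. Choose $J=\lceil m/L\rceil$ points $(a^t,b^t)$ at which $\omega\ne0$, such that the matrices $a^1,\dots,a^J$, stacked vertically, have rank $m$. A generic choice has both properties.

For a nonzero $r$-form, the covectors whose wedge product with it vanishes form a space of dimension at most $r$. So each $\operatorname{diag}(v)\,a^tG$ lies in a fixed space of dimension at most $S$. These $J$ matrices determine $G$. The linear space thus has dimension at most $JS\le m^2/32$, and

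$$\dim\mathcal N\le2q+L+m^2/32<m^2.$$

*Step 3: Find a common ball of inputs.* Suppose that no $\gamma>0$ works for $G$. We show that $G\in\mathcal N$. There is a sequence of weights, procedures and decoders, indexed by $j$, such that each procedure is cheap with probability at least $1/2$ and $E|F_j-g_j|\to0$. We pass to subsequences as needed, and may assume that the weights converge to some $v$, with corresponding function $F$.

A procedure has at most $2^q$ cheap paths. So each procedure has a cheap path that is followed with probability at least $2^{-q-1}$.

Up to a null set, the inputs following this path are described by boundedly many inequalities $f>0$, with $f$ a nonzero polynomial of bounded degree. Indeed, a test on $p/h$ contributes $\pm ph>0$, unless $p\equiv0$, in which case its outcome is fixed. We also include $h^2>0$ for every formal denominator. Every input satisfying all these inequalities follows the path.

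Normalize these polynomials, and pass to a subsequence along which their number is constant and each converges. The limits are nonzero. By Fatou's lemma applied to the complements, the set on which all the limits are nonnegative has positive measure. Their zero sets are null, so all the limits are positive on some closed ball $D$ in the interior of the input cube.

For large $j$, every input in $D$ therefore follows the selected path. On $D$, the final registers are smooth rational functions, and $g_j$ is a function of these registers and $a$.

*Step 4: Move along the level sets of the memory.* Among the final registers, choose a maximal subfamily whose differentials $d_b\Psi$ are linearly independent over the field of rational functions. Let $\omega_j$ be its normalized form (13). Every final register $\Psi$ satisfies $d_b\Psi\wedge\omega_j=0$. We may assume that the degree $r$ is constant and that $\omega_j\to\omega\in\Omega$.

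Fix any $r+1$ coordinates of $b$. Sending a function $f$ to the corresponding coefficient of $d_bf\wedge\omega_j$ defines a polynomial vector field $V_j$. It annihilates $a$ and every final register. Its flow $\Phi_{j,t}$ consequently preserves $g_j$ within $D$.

The fields $V_j$ converge in $C^1(D)$ to the field $V$ defined by $\omega$. Let $D'$ be the concentric ball of half the radius. For all sufficiently small $|t|$, uniformly in $j$, the flow maps $D'$ injectively into $D$ with Jacobian at least $1/2$. Hence

$$\int_{D'}|F_j\circ\Phi_{j,t}-F_j|\le3\int_D|F_j-g_j|\longrightarrow0.$$

In the limit, $F$ is invariant on $D'$ under the flow of $V$ for small times. So the polynomial $VF$ vanishes on $D'$, and hence identically. This holds for every choice of $r+1$ coordinates, which means that $d_bF\wedge\omega\equiv0$. Thus $G\in\mathcal N$. ∎

**Theorem 2:** Let $c_0,m_1$ be as in Theorem 1, let $m\ge m_1$, and take the real-output family. For Lebesgue-almost every $G\in[-1,1]^{m\times m}$, there is $\mathcal E_0(G)>0$ with the following property. For every admissible block size $s$ and every $0<\epsilon\le1/n$, every arithmetic filter with

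$$(T+n)(S+n)\le c_0\,n^3/16$$

has $\mathcal E\ge\mathcal E_0(G)$.

*Proof:* The hypothesis implies (12) with $d$ replaced by $m$. Choose $L$ and $q$ as in the proof of Theorem 1, again with $m$ in place of $d$, and apply Lemmas 4.4 and 4.1. The window problem involves neither $\epsilon$ nor $s$. Only finitely many values of $S$ are possible, so we may take the union of the null sets and the least of the constants $\gamma$. ∎

*Remark 2:* Both theorems allow $s=n/4$. In that case there are four superstates, and the filter has only four probabilities to report.

## V. $O(\epsilon)$ APPROXIMATE FILTERS ATTAINING THE BOUNDS

We now take any model satisfying Assumption 2.1. The filter below stores $L$ observations and applies $R$ to the whole batch at once.

Let $u$ be the filter vector at the start of a batch with observations $y_1,\dots,y_L$. For $0\le j\le3$ and $1\le t\le L$, define

$$u_t^{(j)}=\big[(1-\epsilon)u_{t-1}^{(j)}Q+\epsilon\,u_{t-1}^{(j-1)}R\big]C(y_t). \tag{14}$$

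Here $u_0^{(0)}=u$, $u_0^{(j)}=0$ for $j\ge1$, and $u_t^{(-1)}=0$. Thus $u_t^{(j)}$ is the weight of the paths with exactly $j$ jumps so far in the batch. A batch is processed in two steps.

*Step 1)* As each $y_t$ arrives, compute $u_t^{(0)}$ and report its normalization.

*Step 2)* At the end of the batch, take $j=1,2,3$ in turn. Multiply the $L\times n$ matrix with rows $u_0^{(j-1)},\dots,u_{L-1}^{(j-1)}$ by $R$, and then run (14). Start the next batch from the normalization of $\sum_ju_L^{(j)}$.

Let $K=L\lceil\epsilon^{-2}\rceil$. Start a new copy of this recursion from $\pi$ every $K$ steps, and discard each copy after $2K$ steps. The estimate $\hat\alpha_k$ comes from the oldest running copy.

Write $\mathrm{MM}(L,n)$ for the arithmetic cost of multiplying an $L\times n$ matrix by an $n\times n$ matrix.

**Theorem 3:** Suppose that Assumption 2.1 holds, $n\ge2$, and $\epsilon\le\min(L^{-3},\rho^2/4)$. Both of the following implementations satisfy

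$$E\|\hat\alpha_k-\alpha_k\|_1\le5L\epsilon\quad\text{for all }k.$$

(a) An arithmetic filter with $S=O(nL)$ and $T=O(ns+\mathrm{MM}(L,n)/L)$, apart from the cost of evaluating the densities.

(b) If there are $M$ output symbols and $c_\sigma(y)/c_{\sigma'}(y)\le1/\epsilon$ for all $\sigma,\sigma',y$, a probe filter with

$$S=O\big(n\log(1/\epsilon)+L\log M\big),\qquad T\le6n^2/L.$$

*Proof:* Let $\bar\alpha_k$ be the law of $X_k$ given the observations since the reporting copy started. For the first copy, $\bar\alpha_k=\alpha_k$. For later copies, these two vectors are filters with different priors that share at least $K$ observations.

We use the standard forgetting argument [15, Sec. 4.3]. Given those observations, the chain has transition probabilities

$$\frac{P_{\sigma\sigma'}\,h(\sigma')}{\sum_{\sigma''}P_{\sigma\sigma''}h(\sigma'')}\ge\epsilon\rho\,\frac{h(\sigma')}{\sum_{\sigma''}h(\sigma'')},$$

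where $h$ is the likelihood of the remaining observations. These probabilities do not depend on the prior. Hence

$$\|\bar\alpha_k-\alpha_k\|_1\le2(1-\epsilon\rho)^K\le2e^{-\rho/\epsilon}\le4\epsilon^2/\rho^2\le\epsilon.$$

The estimate $\hat\alpha_k$ is $\bar\alpha_k$ conditioned further on an event $\mathcal G$. This event says that each completed batch of the copy has at most three jumps, and that the current batch has none so far. There are at most $4\epsilon^{-2}$ batches, so

$$\Pr(\mathcal G^c)\le L\epsilon+4\epsilon^{-2}(L\epsilon)^4/24\le7L\epsilon/6.$$

Conditioning on $\mathcal G$ changes a posterior by at most twice the posterior probability of $\mathcal G^c$. Taking expectations gives $E\|\hat\alpha_k-\alpha_k\|_1\le4L\epsilon$ in exact arithmetic.

Each batch needs at most six matrix products with $R$ and $O(Lns)$ other operations. This proves (a) and the probe count in (b).

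For (b), store only $\pi$, the starting vector of the current batch for each copy, and the symbols of the batch. Scale each $C(y)$ so that its diagonal lies in $[\epsilon,1]$. Considering paths whose only jump is the last step shows that every stored entry lies between $\epsilon^{O(L)}$ and $1$. So $O(\log(1/\epsilon))$ floating-point bits represent it within a factor $1+\epsilon^4$.

A copy is rounded at most $4\epsilon^{-2}+1$ times. Up to normalization, its updates are linear with nonnegative coefficients. Rounding therefore changes the estimate by at most $\exp(8\epsilon^2+2\epsilon^4)-1$. This is at most $\epsilon$, since $\epsilon\le\rho^2/4\le1/16$. ∎

We now compare these costs with the lower bounds, on the family of Section II.

For finite outputs, take $\epsilon=n^{-6}$ and $(n\log_2n)/d\le L\le n$. The error is at most $5n^{-5}$, which is below the floor in Theorem 1, and $(T+n)(S+d)=O(n^2d)$. Thus (12) is optimal up to its constant, for memories from order $n\log n$ to order $nd$.

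For real outputs, the densities (3) cost $O(n)$ operations per step. Fix $\eta\ge0$ and $\delta>0$, and let $L=\lceil n^\eta\rceil$. The rectangular multiplication bounds of [16], which hold over every field [17, Theorem 1.2], give

$$\mathrm{MM}(L,n)=\begin{cases}O(n^{2+\delta}),&\eta\le1/2,\\ O(n^{1+\eta+1/(4\eta)+\delta}),&\eta\ge1/2.\end{cases}$$

If $\eta\le1/2$ and $s\le\sqrt n$, Theorem 3 therefore gives $O(\epsilon)$ error with $(T+n)(S+n)=O(n^{3+\delta})$. Table I lists the resulting costs.

**TABLE I.** Operations per step for $O(\epsilon)$ mean error on the real-output family, for almost every $G$ and $s\le\sqrt n$

| Registers | Necessary | Sufficient |
|---|---|---|
| $O(n)$ | $\Omega(n^2)$ | $O(n^2)$ |
| $O(n^{1+\eta})$, $0<\eta\le1/2$ | $\Omega(n^{2-\eta})$ | $O(n^{2-\eta+\delta})$ |

*Remark 3:* A memory restriction is essential. For bounded blocks and large $\eta$, the same filter has $O(\epsilon)$ error with polynomial memory and $O(n^{1+1/(4\eta)+\delta})$ operations per step.

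## VI. CONCLUSION

Near-complete decomposability, irreducibility and positive output probabilities do not by themselves reduce the order of the cost of filtering. On the models constructed here, too small a product of time and memory leaves an aggregate error that no decrease in $\epsilon$ removes. Batching attains the resulting trade-off, up to a constant factor for probe filters and up to a factor $n^\delta$ for arithmetic filters, in the ranges given in Section V.

The error floors depend on the model, and the absolute constants are small and have not been optimized. The construction also uses large output spaces and superstates with identical output laws. It remains open whether similar lower bounds on arithmetic hold for a fixed small alphabet, and what the exact arithmetic trade-off is beyond $n^{3/2}$ registers.
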